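# Computable Fairness Cutoffs for Weak Memory: An Exact Classification for TSO and PSO

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stutter-insensitive ω-regular properties of the control state of finite-state concurrent programs under weak memory. Abdulla, Atig, Godbole, Krishna and Vahanwala proved that size-bounded, repeatedly plain and probabilistic fairness give the same verdict once the size bound passes a cutoff. Their proof does not compute the cutoff, and their algorithms need an oracle for reachability in the product of the program with an automaton.

We determine when this oracle can be removed for the store-buffer machines of TSO and of PSO with barriers, where specifications may observe arbitrary predicates of the global control state. The cutoff is computable if and only if verification is decidable, and this holds if and only if the property satisfies two decidable pumping conditions. For every other property, including "eventually $b$", verification is Turing-equivalent to the halting problem. Under Strong Release-Acquire and barrier-free PSO, the cutoff is always computable. We also show that satisfaction probabilities in the bounded machines converge to the probability in the unbounded one. In the decidable cases the rate is computable, given computable transition probabilities.

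## 1 Introduction

Processors delay writes in buffers, so a concurrent program can behave in ways that no interleaving of its instructions explains. To prove that such a program makes progress, one must assume that the scheduler and the memory are fair. Abdulla et al. [1] offer three assumptions: the memory subsystem has bounded size, it drains infinitely often, or it drains infinitely often with probability one. Combined with a strong form of transition fairness, these agree on each stutter-insensitive ω-regular property, provided the size bound is at least some cutoff $N_0$.

Knowing $N_0$ would turn verification into finite-state model checking. To find it, the method of [1] asks reachability questions about control states *annotated* with the state of a specification automaton. The authors argue informally that annotations should be harmless for TSO, PSO, Strong Release-Acquire (SRA) and other models with decidable reachability. They leave a rigorous treatment open.

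The program in Fig. 1 shows why annotations matter. Under TSO, if all the annotated outcomes occur, the right process receives the values of the left process in order and without loss. A specification sees both processes at once, so it can also check that the left process sends exactly what the right one requests. The store buffer then acts as a perfect queue.

```
loop {             ||   loop {
  choose d != 0;   ||     CAS(x, d', 0);  // succeeds, d' != 0
  x = d;           ||     a = y;          // 0
  y = 1;           ||     CAS(y, 1, 0);   // succeeds
}                  ||     b = x;          // 0
                   ||   }
```
*Fig. 1. Reading a store buffer without loss. Initially $x=y=0$.*

### 1.1 Preliminaries: Programs and Verification Goal

A program has finitely many processes and locations, and a finite data domain. Each process is a finite automaton whose transitions carry instructions: $\mathsf{skip}$, $\mathsf{read}(x,d)$, $\mathsf{write}(x,d)$, $\mathsf{rmw}(x,d,d')$, or the store-store $\mathsf{barrier}$. An instruction blocks until it is enabled. A full fence is an RMW on an unused location. Locations initially hold $0$.

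A *control state* is a tuple of local states, and $C$ is the set of control states. A *labeling* $\lambda:C\to\Sigma$ turns runs into words. A *property* is an ω-regular language $L\subseteq\Sigma^\omega$ that is stutter-insensitive: repeating each letter a positive finite number of times does not affect membership. The *fair verification problem for $L$* takes a program and a labeling, and asks whether every fair run satisfies $L$.

### 1.2 Our Contributions

Theorem 2 strengthens the equivalence theorem of [1] in three ways.

**Classification.** For the store-buffer machines of TSO and PSO, cutoffs are computable exactly for the properties that we call *tame*. These include Boolean combinations of repeated reachability conditions, forbidden sequences of observations, and invariants with modular counters. For every non-tame property, verification with arbitrary labelings is undecidable, already for two processes and three locations. The oracle of [1] therefore cannot be implemented for these machines.

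**Unconditional algorithms.** For SRA and barrier-free PSO, cutoffs are computable for all properties. This confirms the expectation of [1] for these models.

**Quantitative equivalence.** On every machine satisfying Def. 1, satisfaction probabilities under size bounds converge to the probability under probabilistic memory fairness. In the decidable cases above, with computable rational transition probabilities, the convergence is effective.

**Structure of the Paper.** Sections 2 and 3 define the machines. Section 4 proves the main theorem from three results on reachability, which are established in Sec. 5. Sections 6 and 7 discuss related and future work.

## 2 Modeling

We keep only those features of the framework of [1] that its fairness arguments use.

**Definition 1 (Executing Machine).** An executing machine $M$ is a finitely branching transition system in which every configuration has a control state and a size in $\mathbb N$. Finitely many configurations, including the initial one $\gamma_{\rm init}$, are *plain*. We require that:

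- there are finitely many configurations of each size;
- from every configuration, a plain one is reachable by steps that do not increase the size.

We give every configuration an idle self-loop, which properties cannot observe. A bound $N$ is always at least the size of every plain configuration. The restriction $M_N$ of $M$ to sizes at most $N$ is a finite executing machine. We put $M_\infty=M$.

## 3 Instantiating the Model

Specifications can observe the relative timing of control steps, so our results concern particular operational machines. We use the standard ones, in which an instruction changes the control state at the moment it executes.

### 3.1 TSO and PSO

A configuration consists of a control state, a memory valuation $\mu$, and one buffer per process [4]. A buffer is a sequence of writes and barrier marks $\#$. The *view* of process $p$ at $x$ is the value of its newest buffered write to $x$, or $\mu(x)$ if there is none.

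A read returns the view, and a write is appended to the buffer. The instruction $\mathsf{rmw}(x,d,d')$ needs the process's buffer to be empty and $\mu(x)=d$, and it sets $\mu(x)=d'$. A *flush* moves a buffered write to memory.

- Under **TSO**, only the oldest write of a buffer may be flushed. Barriers have no effect.
- Under **PSO**, a barrier appends $\#$ if the buffer is nonempty. A write may be flushed if no mark and no write to the same location precedes it. Marks disappear on reaching the front.

The size is the total buffer length, and the plain configurations are those with empty buffers. *Barrier-free PSO* is PSO for programs without the $\mathsf{barrier}$ instruction; RMWs remain allowed.

### 3.2 SRA

Each location holds a nonempty sequence of messages, ordered by age. Here a *view* selects one message per location, and views are ordered pointwise, newer being larger. Each process has a view. Each message has a value, an author and a view.

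A read by $p$ takes a message no older than the one selected by $p$, and joins that message's view into the view of $p$. A write appends a message, advances the view of $p$ to it, and stores the resulting view in it. An RMW reads the newest message and writes, in one step. A silent update advances one entry of a process's view. Barriers have no effect.

Messages older than all process views are deleted, and references to them move to the oldest survivor. The size is the number of messages. A configuration is plain if it has one message per location, and we consider only configurations reachable from plain ones. Process views only grow. Hence, of two messages with the same location and author, the older has a view that is no larger.

## 4 Fairness for Verification

### 4.1 Fairness Notions

A run is *transition fair* if every transition from a configuration visited infinitely often is taken infinitely often. It is *α-fair* if its product with every deterministic finite automaton over $C$ is transition fair [1, 19]. We call it *fair* if it is α-fair and visits plain configurations infinitely often. As usual, fairness of $N$-bounded runs refers to the transitions of $M_N$. Every α-fair run of $M_N$ is fair, by Def. 1.

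An assignment of positive transition probabilities is *memory fair* if plain configurations are almost surely visited infinitely often. One always exists. At distance $k\ge1$ from the plain configurations, take a fixed step towards them with probability $1-2^{-k}$, and note that $\prod_k(1-2^{-k})>0$.

We fix any memory fair assignment and write $\Pr(L)$ for the probability of $L$. We write $\Pr_N(L)$ for its probability in $M_N$, where the weight of removed transitions goes to the idle loop. This assignment is also memory fair.

**Lemma 1 (after [1]).** *For $N\le\infty$, all fair runs of $M_N$ satisfy $L$ if and only if $\Pr_N(L)=1$.*

*Proof.* There are countably many automata, so almost all runs are fair. This gives one direction. For the other, take a fair run violating $L$, and form its product with a deterministic Muller automaton for $L$. Some product state $v$ recurs. By transition fairness, the recurring states are exactly those reachable from $v$. Every fair run through $v$ has this same set of recurring states, and so violates $L$. Finally, $v$ is reached with positive probability. ∎

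**Definition 2 (Cutoff).** A number $N_0$ is a *cutoff* for a labeled program and a property $L$ if, for every $N\ge N_0$, the following are equivalent:

1. all α-fair runs of $M_N$ satisfy $L$;
2. all fair runs of $M$ satisfy $L$;
3. $\Pr(L)=1$.

### 4.2 Tame Properties

Let $h:\Sigma^+\to S$ be the quotient by Arnold's syntactic congruence of $L$ [14]. The semigroup $S$ is finite and computable. If $h(u_i)=h(v_i)$ for all $i$, then $u_0u_1\cdots\in L$ if and only if $v_0v_1\cdots\in L$. Stutter-insensitivity gives $h(aa)=h(a)$ for every letter $a$. Fix $m\ge2$ such that $s^m$ is idempotent for all $s\in S$.

**Definition 3 (Tame Property).** The property $L$ is *tame* if, for all $a\in\Sigma$ and $u,v,w\in\Sigma^*$, the words
$$\theta=uaw,\qquad \hat\theta=u(av)^maw$$
satisfy:

- **(T1)** $\hat\theta z^\omega\in L$ implies $\theta z^\omega\in L$, for all $z\in\Sigma^+$;
- **(T2)** $u_0\hat\theta^\omega\in L$ if and only if $u_0(\hat\theta^{2m-1}\theta)^\omega\in L$, for all $u_0\in\Sigma^*$.

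Condition (T1) says that inserting a repeated detour cannot repair a violation. Condition (T2) says that periodically omitting a recurring detour does not change the verdict. The elements $s^m$ and $s^{2m-1}$ do not depend on the choice of $m$, so neither does tameness. Taking a common $m$ shows that tame properties are closed under union and intersection.

**Examples.** The following properties are tame.

- *Muller conditions*, which depend only on the set of letters seen infinitely often. They ignore prefixes, and the two words in (T2) have the same recurring letters.
- *Absence of a scattered subword* $a_1\cdots a_k$, where $a_i\ne a_{i+1}$. Insertion preserves subwords, and the two words in (T2) have the same finite subwords.
- *Invariants with modular counters.* Assign an element of a finite group $G$ to each change of letter. For every prefix, require the pair (product so far, last letter) to lie in a given set. Let $|G|$ divide $m$. The detour then has product $1$, so inserting it loses no pair. Moreover, all pairs of $u_0\hat\theta^\omega$ occur within $u_0\hat\theta^m$.

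The following properties are not tame over $\{a,b,c,d\}$.

- "Eventually $b$" and "no $c$ before the first $b$" fail (T1). Take $\theta=a$ and $\hat\theta=(ab)^ma$, with $z=a$ and $z=c$ respectively.
- "Infinitely many factors lie in $ab^+c$" fails (T2). Take $\theta=abc$ and $\hat\theta=a(bd)^mbc$.

For $s=h(u)$ and $t=h(v)$, define the *verdict* $[s,t]$ to be $1$ if $uv^\omega\in L$, and $0$ otherwise. Write $s\prec s'$ if $s=h(\theta)$ and $s'=h(\hat\theta)$ for a pair as in Def. 3. Let $\preceq$ be the reflexive transitive closure of $\prec$. Both relations are preserved by multiplication on either side. Put ${\downarrow}T=\{s: s\preceq t\text{ for some }t\in T\}$. For tame $L$ we have

$$s\preceq s'\ \Longrightarrow\ [s,t]\ge[s',t],\tag{1}$$
$$t\prec e=e^2\ \Longrightarrow\ [s,et]=[s,e].\tag{2}$$

All these conditions depend only on images under $h$. Thus $\preceq$ is computable and tameness is decidable.

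### 4.3 Effective Equivalence of Fairness Notions

In our terminology, the main theorem of [1] reads as follows.

**Theorem 1 (Equivalence Result of [1]).** *Every labeled program and property have a cutoff.*

**Theorem 2 (Effective Equivalence Result).** *Let $L$ be a stutter-insensitive ω-regular property.*

**(A)** *Under TSO, and likewise under PSO, the following are equivalent:*

1. *$L$ is tame;*
2. *a cutoff for $L$ is computable from the program and the labeling;*
3. *the fair verification problem for $L$ is decidable.*

*The algorithms are uniform in tame $L$. If $L$ is not tame, the problem is Turing-equivalent to the halting problem, already for two processes and three locations.*

**(B)** *Under SRA and barrier-free PSO, a cutoff is computable from the program, the labeling and $L$. Hence fair verification is decidable.*

**(C)** *On every executing machine with a memory fair assignment, $\Pr_N(L)\to\Pr(L)$ as $N\to\infty$. In the decidable cases of (A) and (B), suppose that the transition probabilities are computable rationals. Given a rational $\varepsilon>0$, one can then compute $N_\varepsilon$ and an interval of length at most $\varepsilon$ containing $\Pr(L)$ and all $\Pr_N(L)$ with $N\ge N_\varepsilon$.*

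**(D)** *If $L$ fails (T2), then under TSO and PSO no algorithm distinguishes $\Pr(L)=0$ from $\Pr(L)=1$.*

Control state reachability is decidable under TSO and PSO (see [4], or Prop. 2). So (A) also says that verification Turing-reduces to ordinary reachability exactly for tame properties.

For a finite path $\pi$, let $h(\pi)$ be the image of its sequence of labels, including both endpoints. Letters have idempotent images, so $h(\pi\pi')=h(\pi)h(\pi')$. For plain $\gamma,\gamma'$, put
$$T_N(\gamma,\gamma')=\{h(\pi):\pi\text{ is a path from }\gamma\text{ to }\gamma'\text{ in }M_N\}.$$
The sets $T_\infty$ play the role of the connectivity graph of [1]. They are not computable under TSO. We show that their downward closures are, and that these suffice for tame properties.

A *minimal idempotent* of a finite semigroup $T$ is an idempotent $e$ in its minimal ideal. It is standard that one exists, and that $eTe$ is then a group with identity $e$.

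**Lemma 2.** *Let $e,f$ be minimal idempotents of a subsemigroup $T\subseteq S$. For all $s\in S$ and $t\in T$,*
$$[set,e]=[s,e]=[se,f].$$

*Proof.* If $g\in eTe$, then $g^m=e$, so $[sg,e]=[sg,g]=[s,g]=[s,e]$. Taking $g=ete$ gives the first equality. Applying the same observation to $efe$ and $fef$ gives
$$[s,e]=[s,efe]=[s,ef]=[se,fe]=[se,fef]=[se,f].\qquad∎$$

A reachable plain configuration $\gamma$ is *recurrent* if every plain configuration reachable from $\gamma$ can reach $\gamma$.

**Lemma 3.** *Fix $N\le\infty$. Almost every run of $M_N$ visits a recurrent configuration, and traverses every cycle at each such visited configuration infinitely often. Let $\pi$ lead from $\gamma_{\rm init}$ to a recurrent $\gamma$. Let $\sigma$ be a cycle at $\gamma$ whose image $e$ is a minimal idempotent of $T=T_N(\gamma,\gamma)$. Then almost every run beginning with $\pi\sigma$ has verdict $[h(\pi),e]$.*

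*Proof.* Almost surely, some plain configuration is visited infinitely often, and every finite path from a configuration visited infinitely often is followed infinitely often. The first assertion follows.

Almost every run beginning with $\pi\sigma$ therefore factors as $\pi(\sigma\tau_1\sigma)(\sigma\tau_2\sigma)\cdots$, with cycles $\tau_i$ at $\gamma$. The bracketed factors have images $g_i$ in the group $eTe$. The products $g_1\cdots g_k$ take some value $g$ infinitely often, and the product between two such positions is $e$. So the verdict is $[h(\pi)g,e]$, which equals $[h(\pi),e]$ by Lemma 2. ∎

The next lemma shows that adding cycles from the downward closure cannot change the verdict of a tame property.

**Lemma 4.** *Let $L$ be tame, and let $T\subseteq U\subseteq{\downarrow}T$, where $T$ and $U$ are subsemigroups with minimal idempotents $e$ and $f$ respectively. Then $[set,f]=[s,e]$ for all $s\in S$ and $t\in U$.*

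*Proof.* The set $D={\downarrow}T={\downarrow}U$ is a subsemigroup.

*Claim.* For every $r\in D$ there is an idempotent $e'=\eta r\zeta$, with $\eta,\zeta\in D$, such that $\eta\preceq e$, $e'\preceq e$ and $[\cdot,e']=[\cdot,e]$.

We use induction on the length of a $\prec$-chain from $r$ to $T$. If $r\in T$, take $e'=e=(ere)^m$ and $\eta=e$. Otherwise, let $r\prec r_1$ be the first step, and let $e_1=\eta_1r_1\zeta_1$ be the idempotent for $r_1$. Then $\eta_1r\zeta_1\prec e_1$. Put
$$e'=(e_1\eta_1r\zeta_1)^m,\qquad \eta=e_1\eta_1 .$$
We have $e'\preceq e_1\preceq e$ and $\eta\preceq ee=e$. By (2), $[\cdot,e']=[\cdot,e_1]=[\cdot,e]$. This proves the claim.

The claim also holds for $U$ and $f$. Applied to an element of the minimal ideal of $D$, it gives a minimal idempotent $f'$ of $D$ with $[\cdot,f']=[\cdot,f]$. Now apply it to $T$, $e$ and $r=tf'$. The resulting $e'=\eta tf'\zeta$ is also a minimal idempotent of $D$. Choose $t'\in T$ with $tf'\preceq t'$. Lemma 2 and (1) give
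$$[s,e]=[s,e']=[se',f']=[s\eta t,f']\ \ge\ [set,f'],$$
$$[set,f']=[setf',e']=[setf',e]\ \ge\ [set',e]=[s,e].$$
Hence $[s,e]=[set,f']=[set,f]$. ∎

**Proposition 1 (Saturation).** *Suppose that one of the following holds.*

- *$T_{N_0}(\gamma,\gamma')=T_\infty(\gamma,\gamma')$ for all plain $\gamma,\gamma'$.*
- *$L$ is tame, and ${\downarrow}T_{N_0}(\gamma,\gamma')={\downarrow}T_\infty(\gamma,\gamma')$ for all plain $\gamma,\gamma'$.*

*Then $N_0$ is a cutoff, and $\Pr_N(L)\to\Pr(L)$.*

*Proof.* Let $N_0\le N\le\infty$. Reachability between plain configurations does not depend on $N$, so neither does recurrence. For each recurrent $\gamma$, fix a cycle $\sigma_\gamma$ of $M_{N_0}$ whose image $e_\gamma$ is a minimal idempotent of $T_{N_0}(\gamma,\gamma)$.

We claim that almost every run of $M_N$ beginning with $\pi\sigma_\gamma$ has verdict $[h(\pi),e_\gamma]$. Under the first hypothesis, this is Lemma 3. Under the second, almost every such run has a prefix $\pi\sigma_\gamma\tau\sigma$, where $\tau,\sigma$ are cycles at $\gamma$ and $f=h(\sigma)$ is a minimal idempotent of $T_N(\gamma,\gamma)$. By Lemmas 3 and 4, its verdict is $[h(\pi)e_\gamma h(\tau),f]=[h(\pi),e_\gamma]$.

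Almost every run has a prefix of the form $\pi\sigma_\gamma$. Hence $\Pr_N(L)<1$ if and only if $[s,e_\gamma]=0$ for some recurrent $\gamma$ and some $s\in T_N(\gamma_{\rm init},\gamma)$. Such an $s$ can be taken in $T_{N_0}(\gamma_{\rm init},\gamma)$, using (1) under the second hypothesis. The condition is therefore independent of $N$, and $N_0$ is a cutoff by Lemma 1.

Let $\mathit{acc}_k$ be the probability in $M$ that a prefix $\pi\sigma_\gamma$ with $[h(\pi),e_\gamma]=1$ is completed within $k$ steps. Define $\mathit{rej}_k$ likewise for verdict $0$. Then $\mathit{acc}_k+\mathit{rej}_k\to1$. If $N\ge N_0$ bounds all sizes reachable within $k$ steps, both numbers are the same in $M_N$. For such $N$,
$$\Pr\nolimits_N(L),\ \Pr(L)\ \in\ [\,\mathit{acc}_k,\ 1-\mathit{rej}_k\,].\tag{3}$$
This proves convergence. ∎

### 4.4 Verification Algorithms

*Proof of Theorem 2.* The sets $T_N(\gamma,\gamma')$ increase with $N$, and their union is the finite set $T_\infty(\gamma,\gamma')$. So the first hypothesis of Prop. 1 holds for some $N_0$. This proves Thm. 1 and the convergence in (C).

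For the machines of Sec. 3, each $T_N$ with finite $N$ is computable by graph search. Under TSO and PSO, Prop. 2 computes ${\downarrow}T_\infty$. For tame $L$, we increase $N$ until ${\downarrow}T_N={\downarrow}T_\infty$ for all pairs, and obtain a cutoff. In the cases of (B), Prop. 3 computes $T_\infty$, and we wait until $T_N=T_\infty$. Given a cutoff, verification is almost-sure model checking of a finite Markov chain. For the effective part of (C), enumerate paths of increasing length $k$ until the interval in (3) is short enough.

Proposition 4 gives (D) and the hardness of non-tame properties, which completes the equivalence in (A). Finally, membership in $T_\infty(\gamma,\gamma')$ is semidecidable, so a halting oracle computes a cutoff for every property. ∎

Hardness uses labelings that compare different processes. Without such comparisons, tameness is not needed.

**Corollary 1.** *Under TSO and PSO, cutoffs are computable for Boolean combinations of properties that each observe the local state of a single process.*

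*Proof.* Whenever a process changes its local state, let it toggle a bit and advance deterministic Muller automata for its own properties. Runs of the old and new programs correspond bijectively, preserving sizes and probabilities. The recurring control states of the new program reveal whether a process changes state infinitely often. If it does, they give the recurring states of its automata. If it does not, they give its final local and automaton states. Either way they determine its verdicts. The specification has thus become a Muller condition, which is tame. ∎

## 5 Reachability Subroutines

### 5.1 Downward Closures for Store Buffers

**Proposition 2.** *Under TSO and PSO, for every property, it is decidable whether $s\in{\downarrow}T_\infty(\gamma,\gamma')$.*

It suffices to treat PSO. Given a TSO program, put a barrier after each write and label the intermediate state like its successor. This preserves, up to stuttering, the label sequences of paths between the original plain configurations. We ignore idle steps below.

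**Building paths out of order.** Call a path *settled* if its last configuration contains no mark $\#$. We extend a settled path $\gamma_0\cdots\gamma_n$ by two kinds of move.

- **Append.** Perform a flush or an RMW at the end.
- **Insert.** Choose a process $p$ and an index $i$ such that $p$ executes no instruction after $\gamma_i$. Execute a skip, read, write or barrier of $p$ that is enabled at $\gamma_i$, and then replay the remaining steps. A barrier is allowed only if the buffer of $p$ is empty in $\gamma_n$.

The replay is possible because an inserted entry is the newest in its buffer. It obstructs no flush and never changes memory. An inserted mark has disappeared by the end. So both moves produce settled paths.

**Lemma 5.** *These moves generate every settled path from a plain configuration, starting from the path of length zero.*

*Proof.* We use induction on the length. If the last step is an instruction, the preceding path is settled, and the step is an Append or an Insert at the end. If the last step is a flush and the preceding path is settled, it is an Append.

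Otherwise, the last step flushes a write of some process $p$ and thereby removes its remaining marks. Let $\iota$ be the last instruction of $p$. Those marks were issued no later than $\iota$, so $\iota$ is not an RMW. If $\iota$ is a write, it has stayed behind a mark and has not been flushed. If $\iota$ is a barrier, the final buffer of $p$ is empty, since it would otherwise end in $\#$. In every case, deleting $\iota$ leaves a shorter settled path, and an Insert restores it. ∎

**Summaries.** A *cell* records the views of all processes and the local states of some of them. Those processes are *fixed* in the cell, and the others are *free*. For a cell $b$ and $c\in C$, let $b[c]$ be the control state that takes fixed processes from $b$ and free processes from $c$.

The *summary* of a settled path $\gamma_0\cdots\gamma_n$ is the tuple $(c,\mu,W,H)$, where:

- $c$ and $\mu$ are the final control state and memory;
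- $W_{p,x}$ lists the values of the writes to $x$ in the final buffer of $p$;
- $H=b_0\cdots b_n$, where $b_i$ records the views in $\gamma_i$, and the local states in $\gamma_i$ of the processes that execute an instruction after $\gamma_i$.

The control state of $\gamma_i$ is then $b_i[c]$.

The moves can be performed on summaries alone. Let $\mathrm{fix}_{p,q}$ fix $p$ to the state $q$ in every cell where $p$ is free. An Insert of $p$ from state $q$, at a cell $b$ where $p$ is free, acts by
$$H_1\,b\,H_2\ \longmapsto\ \mathrm{fix}_{p,q}(H_1b)\ \mathrm{set}(bH_2).$$
For $\mathsf{write}(x,d)$, the map $\mathrm{set}$ changes the view of $p$ at $x$ to $d$ in each cell, and $d$ is appended to $W_{p,x}$. For other instructions it is the identity. A read is checked against $b$, a barrier requires all $W_{p,x}$ to be empty, and $c$ is updated.

An Append updates $c,\mu,W$ as the machine does. It adds a cell with the new views, in which all processes are free. An RMW of $p$ from $q$ first applies $\mathrm{fix}_{p,q}$ to $H$.

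From now on, a summary is any such tuple in which $H$ is nonempty and the set of free processes never shrinks along $H$. The moves preserve this condition.

**The order.** Define a morphism $g$ from nonempty words of cells to $S^C$ by $g(b)(c)=h(\lambda(b[c]))$. For a cell $b$ and a word $V$, write $b\sqsubseteq V$ if:

- $V$ ends with $b$;
- all cells of $V$ have the same free processes as $b$;
- $g(b)\preceq g(V)$ pointwise.

Write $b_1\cdots b_n\sqsubseteq V_1\cdots V_n$ if $b_i\sqsubseteq V_i$ for all $i$. This is a quasi-order compatible with concatenation.

We compare summaries by requiring equal $c$ and $\mu$, and $H\sqsubseteq H'$. We also require that each $W_{p,x}$ be a scattered subword of $W'_{p,x}$ with the same last letter, or that both be empty.

**Lemma 6.** *This is a well-quasi-order (wqo) on summaries.*

*Proof.* We adapt the unavoidability argument of [15, 16]. Higman's lemma states that words over a wqo are a wqo under embedding, and it handles $W$. The word $H$ consists of boundedly many segments with a constant set of free processes. So it suffices to treat words in which this set is constant.

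A *loop* is a word $V$ of length at least two that starts and ends with the same cell $b$, and has $g(V)$ idempotent. For each $c$, its labels form a word $ava$ with idempotent image. Thus $h(a)\prec h((av)^ma)=h(ava)$, and so $b\sqsubseteq V$.

There is a $K\ge2$ such that every word of length $K$ has a loop as a factor. Indeed, color each pair of occurrences of a cell by the image of the factor between them, endpoints included. Cells have idempotent images, so a monochromatic triangle gives a loop. Ramsey's theorem provides $K$.

Define $A_0(b)=\{b\}$ and
$$F_k(b)=\bigcup A_k(b_1)\cdots A_k(b_l),\qquad A_{k+1}(b)=b\,F_k(b)^*,$$
where the union ranges over loops $bb_1\cdots b_l$ of length at most $K$. By induction, $A_k(b)\subseteq A_{k+1}(b)$, every $V\in A_k(b)$ satisfies $b\sqsubseteq V$, and every $Z\in F_k(b)$ satisfies $b\sqsubseteq bZ$. In particular, all these words end with $b$.

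Each $A_k(b)$ is a wqo, by induction on $k$. The set $F_k(b)$ is a finite union of finite products of wqos, so Higman's lemma applies to sequences over it. If $(Z_1,\dots,Z_r)$ embeds into $(Z'_1,\dots,Z'_{r'})$, then $bZ_1\cdots Z_r\sqsubseteq bZ'_1\cdots Z'_{r'}$. To see this, enlarge the matched factors, and then insert each unmatched factor after an occurrence of $b$.

Finally, every nonempty word belongs to a product
$$A_{K-1}(b_1)\,A_{K-2}(b_2)\cdots A_{K-r}(b_r)$$
in which $b_1\cdots b_r$ contains no loop, so that $r<K$. To prove this by induction, append a cell $b_{r+1}$ as a new factor. If a loop $b_j\cdots b_{r+1}$ appears, the factors after the $j$-th form a word in $F_{K-j-1}(b_j)$, and the $j$-th factor absorbs it. There are finitely many such products, and each is a wqo. ∎

**Lemma 7.** *If $X\sqsubseteq X'$ and a move leads from $X$ to $Y$, then a sequence of moves leads from $X'$ to some $Y'\sqsupseteq Y$.*

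*Proof.* The maps $\mathrm{set}$ and $\mathrm{fix}_{p,q}$ preserve $\sqsubseteq$. Indeed, $\mathrm{set}$ does not change $g$, and
$$g(\mathrm{fix}_{p,q}(V))(c)=g(V)(c[p\mapsto q]).$$
We match an Insert at $b$ by the same Insert at the last cell of the corresponding block, which is also $b$. We match an RMW by itself. The guards hold because corresponding lists in $W$ and $W'$ are empty together.

Now consider a flush of $d$ from $W_{p,x}=dw$. Write $W'_{p,x}=w_1dw_2$, where $w$ is below $w_2$ in the order on lists, and flush all of $w_1d$. The resulting memories and views agree. The new cells form a block $V$ ending with the cell $b$ that was appended to $X$. All processes are free in $V$, so $g(V)=g(b)$ by idempotence of letters. Hence $b\sqsubseteq V$. ∎

*Proof of Proposition 2.* Let $\gamma'$ have control state $c'$ and memory $\mu'$. Let $E$ be the set of summaries $(c',\mu',W,H)$ with all lists in $W$ empty and $s\preceq g(H)(c')$. By Lemma 5, we must decide whether $E$ is reachable from the summary $X_0$ of the path of length zero at $\gamma$.

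Encode summaries as words with separators. Then $E$ is effectively regular, and a nondeterministic finite transducer computes the moves. The upward closure of a single summary is regular, since $\{V:b\sqsubseteq V\}$ is regular for each cell $b$.

The set $E$ is upward closed. By Lemma 7, so is the set of summaries that can reach $E$. By Lemma 6, that set has a finite basis, and it is therefore regular.

We run two searches in parallel, following Pachl [18]. One looks for a path from $X_0$ to $E$. The other enumerates regular sets of summaries, looking for one that contains $E$, excludes $X_0$, and is closed under predecessors. These three conditions are decidable, and exactly one search succeeds. ∎

### 5.2 Exact Annotations for Barrier-Free PSO and SRA

**Proposition 3.** *Under barrier-free PSO and under SRA, the sets $T_\infty(\gamma,\gamma')$ are computable.*

*Proof.* For barrier-free PSO, use states $(c,\mu,W,s)$, where $s$ is the image of the path so far. Order $W$ as above and the other components by equality. An instruction is matched by itself. A flush is matched by several flushes, as in Lemma 7, and these leave $s$ unchanged. The preceding algorithm now decides whether $s\in T_\infty(\gamma,\gamma')$.

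For SRA, we recast the potentials of Lahav and Boker [7] as a backward search that carries the annotation.

An *option* specifies a location, a value, an author and a flag. A message *matches* it if it has these data and, when the flag is set, is the newest at its location. A *request* $(p,o_1\cdots o_k)$ is satisfied if there are matching messages $n_1,\dots,n_k$ such that each $n_j$ is no older than the messages selected at its location by the views of $p,n_1,\dots,n_{j-1}$. A *demand* is a finite conjunction of requests. Deleting obsolete messages does not affect demands.

The predecessors of a demand under an instruction of $p$ form a computable finite union of demands, as follows.

*Read.* Choose an option $o$ with the location and value read. Its flag is set exactly when the read is part of an RMW. Add the empty request for $p$, and replace each $(p,\ell)$ by $(p,o\ell)$. These requests are clearly necessary. Conversely, if they are satisfied, read the oldest of their witnesses for $o$. Those witnesses share a location and an author, so this one has the least view, and all the remaining witnesses stay valid.

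*Write of $d$ to $x$.* For each request $(q,\ell)$, choose a splitting $\ell=\ell_0\ell_1$ such that:

- $\ell_0$ has no flagged option for $x$, and no option for $x$ at all if $q=p$;
- $\ell_1$ is empty or starts with an option for $x$, and all its options for $x$ have value $d$ and author $p$.

Let $\ell_1^-$ be $\ell_1$ without its options for $x$. Replace the request by $(q,\ell_0\ell_1^-)$ and $(p,\ell_1^-)$.

For necessity, split at the first use of the new message, whose view agrees with the view of $p$ outside $x$. For sufficiency, take the newer of the two witnesses at each position of $\ell_1^-$. The view of a chosen message is respected by the later messages of its own witness sequence, and hence by the later chosen messages. These messages also respect the view of $p$. We may therefore use the new message at all the deleted positions.

An RMW combines the two rules, and skips and barriers leave demands unchanged. A demand that holds after a silent update also holds before it.

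We search backwards over triples $(c,s,\Delta)$. Such a triple records that every configuration with control state $c$ satisfying $\Delta$ has a path of image $s$ to $\gamma'$. Start from the control state $c'$ of $\gamma'$, the image $h(\lambda(c'))$, and one request listing the messages of $\gamma'$ as flagged options. This describes exactly the configurations that reach $\gamma'$ by silent updates. A backward step to control state $c$ multiplies $s$ on the left by $h(\lambda(c))$.

Write $\Delta\le\Delta'$ if each request of $\Delta$ is a subword of a request of the same process in $\Delta'$. Then $\Delta'$ implies $\Delta$, and two applications of Higman's lemma show that $\le$ is a wqo. Discard a triple whose demand is above that of an earlier triple with the same $c$ and $s$. The search terminates, and testing $\gamma$ against the retained triples yields $T_\infty(\gamma,\gamma')$. ∎

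### 5.3 Why Tameness Is Necessary

**Proposition 4.** *If $L$ is not tame, the halting problem Turing-reduces to fair verification for $L$ under TSO and under PSO, with two processes and three locations. If (T2) fails, the instances produced satisfy $\Pr(L)\in\{0,1\}$.*

*Proof.* We work under TSO; for PSO, add a barrier after each write. Let $Q$ be a finite automaton with one perfect queue of nonzero values. Reachability of its accepting state is equivalent to the halting problem [20]. Fix $a,u,v,w$ witnessing that $L$ is not tame.

The program uses locations $x$, $y$ and $\mathit{req}$. The *writer* keeps a bit $j$, initially $0$, and repeatedly does one of the following.

- It reads a value $(1-j,d)$ from $\mathit{req}$, flipping $j$ in the same step. It then writes $d$ to $x$ and $1$ to $y$.
- It executes $\mathsf{rmw}(\mathit{req},\mathit{reset},0)$, setting $j=0$.

The *controller* keeps a bit $i$, initially $0$. It stores values only by RMWs that accept any old value, or by the RMWs shown below, so its buffer is always empty. It has a subroutine that follows the transitions of $Q$ from the initial state.

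- **Enqueue $d$.** Flip $i$, store $(i,d)$ in $\mathit{req}$, and then store $0$ in $\mathit{req}$. Traverse a *test chain* of skips.
- **Dequeue $d$.** Execute $\mathsf{rmw}(x,d,0)$, $\mathsf{read}(y,0)$, $\mathsf{rmw}(y,1,0)$ and $\mathsf{read}(x,0)$, as in Fig. 1.
- **Abort.** This is allowed between operations and at any point of a dequeue. Traverse a *penalty chain* of skips, and exit.
- **Exit.** This is also allowed from the accepting state of $Q$. Store $\mathit{reset}$ in $\mathit{req}$ and wait to read $0$ there. Store $0$ in $x$ and $y$, and set $i=0$.

The states of the penalty chain are labeled by the successive letters of $(av)^m$. The states of a test chain have these labels when $i\ne j$, and label $a$ when $i=j$. All other states of the subroutine, including those just before and after a chain, have label $a$.

The bit $j$ cannot change during a test, because $\mathit{req}=0$. Call an invocation *clean* if it does not abort and $i=j$ in all its tests. A clean invocation has image $h(a)$. Any other completed invocation has image $h((av)^ma)$, because $h(av)^m$ is idempotent.

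The end of the subroutine always remains reachable, so fair runs complete every invocation. At the end, the buffers are empty, the memory and both bits are $0$, and the writer is at the start of its loop.

*A clean invocation exists if and only if $Q$ accepts.* Given an accepting computation, let the writer serve each request at once, and flush each write just before the RMW that consumes it.

Conversely, consider a clean invocation that enqueues $d_1,d_2,\dots$. The writer reads each request at most once, and the test certifies that it has done so. Its writes are therefore $(x,d_1),(y,1),(x,d_2),(y,1),\dots$. Let $n$ count those flushed so far. We show by induction that the $k$-th dequeue receives $d_k$, and ends with $n=2k$ and $x=y=0$.

1. Its first RMW finds $x\ne0$, so $n\ge2k-1$.
2. It then reads $y=0$ without having reset $y$. So $n=2k-1$, and the value received was $d_k$.
3. Its second RMW finds $y=1$, so $n\ge2k$.
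4. It then reads $x=0$ without having reset $x$ again. So $n=2k$.

In particular, the $k$-th enqueue precedes the $k$-th dequeue. The invocation thus describes an accepting computation of $Q$.

The controller can output any fixed word by traversing suitably labeled skips. There are now two cases.

*Case 1: (T1) fails.* Then $\hat\theta z^\omega\in L$ and $\theta z^\omega\notin L$ for some $z$. The controller outputs $u$, invokes the subroutine, and outputs $wz^\omega$. A fair run violates $L$ exactly when its invocation is clean. Hence $\Pr(L)<1$ if and only if $Q$ accepts.

*Case 2: (T2) fails for some $u_0$.* The controller outputs $u_0$ and then repeats a round forever. In each round it outputs $\hat\theta^{2m-1}u$, invokes the subroutine, and outputs $w$. A round has image $r=h(\hat\theta^{2m-1}\theta)$ if it is clean, and $e=h(\hat\theta)^{2m}$ otherwise. Note that $er=r$.

If $Q$ does not accept, almost every run has the verdict of $u_0\hat\theta^\omega$. If $Q$ accepts, all invocations start in the same configuration and are clean with a fixed positive probability. Almost surely, infinitely many are clean. Since $er=r$, the verdict is then that of $u_0(\hat\theta^{2m-1}\theta)^\omega$. The two verdicts differ, so $\Pr(L)\in\{0,1\}$ and its value decides whether $Q$ accepts.

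In both cases, Lemma 1 transfers the conclusion to fair runs. ∎

## 6 Related Work

### 6.1 Fairness

The closest work is [1], from which we take the fairness notions and the use of plain configurations as checkpoints. Its conference version [2] treats termination and repeated reachability. The approximation by finite prefixes in Prop. 1 is the method of decisive Markov chains [8], also used in [1].

For probabilistic TSO, almost-sure reachability and repeated reachability of an instruction label are decidable [3]. This is consistent with our result on "eventually $b$": a label belongs to one process, so Cor. 1 applies. Lahav et al. [9] formulate memory fairness declaratively, and Bargmann and Wehrheim [10] give a deductive calculus for response properties under that notion.

### 6.2 Techniques

Without the fairness assumed here, repeated reachability [4] and several progress conditions [11] are undecidable under TSO. Spengler and Sil [12] simulate perfect channels in TSO games using a protocol that detects lost messages. Our dequeue protocol uses the same idea. There is no opponent in our setting, and the construction must work for every non-tame property. On the positive side, Wang, Lv and Wu [13] handle a bounded number of globally ordered events under TSO.

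Letting processes act at earlier points of a memory history comes from the single-buffer and load-buffer semantics [5, 6]. Those semantics are designed to preserve reachable states. Our summaries also retain the interleaving of control steps, which calls for an order finer than the subword order. Such orders were developed in [15, 16]; see also [17]. The relation $\prec$ is a local form of the inequality $1\le s^\omega$, which characterizes the polynomial closure of the group languages [21]. The ideas behind the SRA procedure are those of Lahav and Boker [7]; we add the annotations and the plain targets.

## 7 Future Work and Perspective

### 7.1 Future Work

We have not treated Weak Release-Acquire or StrongCOH, for which [1] also expects annotated reachability to be decidable. Under TSO, we have not determined which properties that satisfy (T2) but fail (T1) have approximable probabilities. It would also be useful to classify labelings that lie between the local ones of Cor. 1 and arbitrary global ones.

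### 7.2 Perspective

A specification that watches several processes can coordinate them without draining their buffers. For this reason, decidable reachability does not by itself make the equivalence of fairness notions effective. SRA permits more outcomes than TSO, yet fair verification is decidable there for every stutter-insensitive ω-regular property. Under TSO, it is decidable exactly for the tame ones.

## References

1. P. A. Abdulla, M. F. Atig, A. Godbole, S. Krishna, M. Vahanwala. Unified fairness for weak memory verification. arXiv:2305.17605.
2. P. A. Abdulla, M. F. Atig, A. Godbole, S. Krishna, M. Vahanwala. Overcoming memory weakness with unified fairness. CAV 2023.
3. P. A. Abdulla, M. F. Atig, R. A. Agarwal, A. Godbole, S. Krishna. Probabilistic total store ordering. ESOP 2022.
4. M. F. Atig, A. Bouajjani, S. Burckhardt, M. Musuvathi. On the verification problem for weak memory models. POPL 2010.
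5. P. A. Abdulla, M. F. Atig, Y.-F. Chen, C. Leonardsson, A. Rezine. Counter-example guided fence insertion under TSO. TACAS 2012.
6. P. A. Abdulla, M. F. Atig, A. Bouajjani, T. P. Ngo. A load-buffer semantics for total store ordering. LMCS, 2018.
7. O. Lahav, U. Boker. What's decidable about causally consistent shared memory? ACM TOPLAS, 2022.
8. P. A. Abdulla, N. Ben Henda, R. Mayr. Decisive Markov chains. LMCS, 2007.
9. O. Lahav, E. Namakonov, J. Oberhauser, A. Podkopaev, V. Vafeiadis. Making weak memory models fair. OOPSLA 2021.
10. L. Bargmann, H. Wehrheim. Towards proving liveness on weak memory. arXiv:2602.19609, 2026.
11. C. Wang, G. Petri, Y. Lv, T. Long, Z. Liu. Decidability of liveness on the TSO memory model. arXiv:2107.09930, 2021.
12. S. Spengler, S. Sil. TSO games: on the decidability of safety games under the total store order semantics. LMCS 21(3), 2025.
13. C. Wang, Y. Lv, P. Wu. Bounded TSO-to-SC linearizability is decidable. SOFSEM 2016.
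14. A. Arnold. A syntactic congruence for rational ω-languages. Theoretical Computer Science, 1985.
15. A. Ehrenfeucht, D. Haussler, G. Rozenberg. On regularity of context-free languages. Theoretical Computer Science, 1983.
16. W. Bucher, A. Ehrenfeucht, D. Haussler. On total regulators generated by derivation relations. Theoretical Computer Science, 1985.
17. O. Klíma, J. Kolegar. Well quasi-orders arising from finite ordered semigroups. arXiv:2203.06535, 2022.
18. J. K. Pachl. Protocol description and analysis based on a state transition model with channel expressions. PSTV 1987.
19. A. Pnueli, L. D. Zuck. Probabilistic verification. Information and Computation, 1993.
20. D. Brand, P. Zafiropulo. On communicating finite-state machines. Journal of the ACM, 1983.
21. J.-É. Pin. Polynomial closure of group languages and open sets of the Hall topology. Theoretical Computer Science, 1996.
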